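# Predicted Networks for Graph Cuts in Time Proportional to the Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Image segmentation is a natural use-case for warm-started maximum flow, because successive instances differ only locally. We show that, after near-linear preprocessing of a predicted network on the pixel grid, the exact maximum flow value of any other network on that grid can be computed in time $\tilde O(\tau)$. Here $\tau$ is the size of the smallest connected set of pixels containing all wrongly predicted capacities. The capacities, the size of the errors, and the number of source and sink arcs are arbitrary. For a video on $n$ pixels whose changes move at bounded speed, we obtain amortized time $\tilde O(\sqrt n+\tau)$ per frame. Under standard conjectures, the exponent $1/2$ is optimal, and the first result fails once diagonal neighbors are allowed.

## 1 Introduction

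Graph cuts separate an object from its background by solving a maximum flow problem on the pixel grid [BF06]. Such problems usually come in families: a user adds a stroke, or an object moves across a fixed scene. Most capacities are then known in advance, and one would like to pay only for the others.

Davies, Moseley, Vassilvitskii and Wang [DMVW23] studied this question by seeding Ford-Fulkerson with a predicted flow. On a network with $m$ arcs, their run-time is $O(m\eta)$, where $\eta$ is the $\ell_1$ error of the prediction. For grids with capacities in $\{1,M\}$ that satisfy a separability condition, they improve this to $O(d^2m+d\eta)$ when the change has diameter $d$. Their experiments suggest that locality helps well outside this class.

Maximum flow can now be solved from scratch in near-linear time [Wic26]. A warm start can therefore gain more than logarithmic factors only by running in *sublinear* time. This seems unlikely at first, since one new capacity can reroute a large amount of flow across the whole image. We show that it is possible for arbitrary capacities, provided that the prediction is a preprocessed network rather than a single flow.

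### 1.1 Our contributions

An **image network** has $n$ pixels in a square grid, arcs in both directions between horizontal and vertical neighbors, and arcs $(s,v)$ and $(v,t)$ for every pixel $v$. Capacities are integers in $[0,U]$. The **segmentation** is the inclusion-minimal source side of a minimum cut. Given two image networks, a pixel is **changed** if it is an endpoint of an arc whose capacities differ.

The **Steiner length** $\tau(K)$ of a pixel set $K$ is the least number of pixels in a connected subgraph of the grid containing $K$. Throughout, $\tilde O$ hides factors polynomial in $\log(nU)$.

**Warm-starting on locally-changed networks.** Our main result uses the Steiner length as the prediction error.

**Theorem 1.** *An image network $\widehat G$ can be preprocessed in expected time $\tilde O(n)$ to support the following query. Let $G$ be an image network, given by the capacities on which it differs from $\widehat G$, and let $K$ be the set of changed pixels. The exact maximum flow value of $G$ is found in expected time $\tilde O(\tau(K))$. The set $\Gamma$ of pixels on which the two segmentations differ is listed in expected time $\tilde O(\tau(K)+|\Gamma|)$.*

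If the changes are connected, as for a stroke or the outline of an object, this is the size of the input and output up to logarithmic factors. Changes of diameter $d$ cost $\tilde O(d^2)$. Taking $|K|=1$ gives all *min-marginals*, the minimum cut values with one pixel's label fixed, in total time $\tilde O(n)$. The standard method solves a flow problem for each pixel [KT08].

We output the value and the cut but not the flow, since one new capacity can force the flow to change on $\Omega(n)$ arcs.

**Warm-starting along a video.** In a video the changes accumulate. Let $K_i$ be the set of pixels changed between frames $G_{i-1}$ and $G_i$. For $\delta\ge1$, call the video **$\delta$-slow** if there are sets $C_i\supseteq K_i$ such that every pixel of $C_i$ is within distance $\delta$ of $C_{i+1}$. For example, $C_i$ can be a band around the outlines of the moving objects. Write $\tau_i=\tau(C_i)$.

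**Theorem 2.** *There is an online algorithm that outputs the exact maximum flow value of every frame of a $\delta$-slow video in total expected time*
$$\tilde O\Big(n+\sum_i\big(\delta^2\sqrt n+\delta\tau_i\big)\Big).$$
*It also maintains the segmentation, at an additional cost of $\tilde O(1)$ per flipped label. It needs to know neither $\delta$ nor the sets $C_i$.*

**Lower bounds.** The online matrix-vector (OMv) conjecture [HKNS15] says that an $N\times N$ Boolean matrix cannot be multiplied with $N$ vectors, arriving online, in time $O(N^{3-\epsilon})$. The orthogonal vectors (OV) conjecture [Wil05] says that one cannot detect an orthogonal pair between two sets of $m$ vectors in $\{0,1\}^\ell$ in time $O(m^{2-\epsilon}\operatorname{poly}(\ell))$.

**Theorem 3.** *Fix $\epsilon>0$.*

*(a) Under the OMv conjecture, no online algorithm finds the flow values of $n$ frames of a 1-slow video in total time $O(n^{3/2-\epsilon})$, even if each frame changes at most four capacities.*

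*(b) Suppose arcs between diagonal neighbors are allowed. Under the OV conjecture, no data structure with polynomial preprocessing answers the value queries of Theorem 1 in time $O(n^{1-\epsilon}\operatorname{poly}(\tau(K)))$.*

For the videos in (a), Theorem 2 gives $\tilde O(n^{3/2})$, so the two bounds match.

### 1.2 Related work

Besides [DMVW23], predicted flows are analyzed in [PZ24] and, for push-relabel, in [DVW24]. Kohli and Torr [KT07] reuse flows and search trees between images. None of these methods has a sublinear worst-case guarantee for arbitrary capacities.

An image network is a planar network with many sources and sinks, which can be solved from scratch in time $O(n\log^3n)$ [BKMNW17]. The published sublinear bounds that we know concern a single source and sink.

- For undirected planar graphs, exact values can be maintained in time $\tilde O(n^{2/3})$ [INSW11], and $(1+\epsilon)$-approximate values in time $n^{o(1)}$ [FGMPP26].
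- For directed planar graphs, Karczmarz [Kar24] gives an exact oracle with preprocessing time $\tilde O(nr)$ and query time $\tilde O(n^{3/2}/r^{3/4})$. He also gives an approximate dynamic oracle with time $\tilde O(n^{6/7})$ per operation.

We use several existing ideas. Our tables are dual to dense distance graphs [FR06], and tabulating the exterior of a region is standard in planar algorithms [ŁNSW12]. Lemma 5 reflects the way [MN95, BKMNW17] move imbalance to the boundary of a piece. Axiotis et al. [AKMSV21] minimize sums of submodular functions by repeatedly replacing each summand with a graph, at a loss polynomial in the size of its support. Algorithm 1 follows this scheme, and Proposition 6 supplies a polylogarithmic loss and near-linear size. That proposition is a capacitated analogue of sparse reachability substitutes [Sub93], and its staircases resemble shallow cuttings [Mat92]. Theorem 3(a) adapts a construction of Abboud and Dahlgaard [AD16].

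### 1.3 Organization and preliminaries

Section 2 solves flow problems made of tabulated pieces, using a compression of residual networks that is proved in Section 3. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Distances between pixels are $\ell_\infty$ distances, and $\log x$ means $\log_2\max\{x,2\}$.

**Submodular functions.** For a submodular function $F$ on subsets of $T$, let
$$\mathcal B(F)=\{x\in\mathbb R^T: x(X)\le F(X)-F(\emptyset)\text{ for all }X,\text{ with equality for }X=T\}.$$
We use the following classical facts [Sch03]. For any ordering of $T$, the vector of increments of $F$ along the prefixes lies in $\mathcal B(F)$. We call it a *greedy vector*. The Lovász extension $\widehat F(y)=\max_{x\in\mathcal B(F)}\langle x,y\rangle$ satisfies
$$\widehat F(y)=\int_0^R\big(F(\{y>\theta\})-F(\emptyset)\big)\,d\theta\qquad\text{for }y\in[0,R]^T .$$

**Network flow.** Let $G$ be a directed network with terminal set $T$, and let $c(S)$ be the capacity of the arcs leaving $S$. The **cut function** $f_G(X)=\min\{c(S):S\cap T=X\}$ is submodular. A vector $z\in\mathbb R^T$ is **routable** if some feasible flow has net outflow $z_v$ at each terminal $v$ and zero elsewhere. By Gale's theorem, this holds exactly when $z\in\mathcal B(f_G)$.

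For disjoint $A,B\subseteq T$, the maximum flow from $A$ to $B$ is
$$\lambda(A,B)=\min\{f_G(X):A\subseteq X\subseteq T\setminus B\}.$$
It is monotone and subadditive in each argument.

A **disk network** is drawn in a closed disk without crossings, with its terminals on the boundary. An **interval** is a set of cyclically consecutive terminals, possibly empty or all of $T$.

**Subroutines.** We use two algorithms as black boxes.

- An integral minimum-cost flow on $m$ arcs and vertices, with integer data of magnitude at most $M$, can be found in expected time $m\log^{O(1)}(mM)$ [Wic26, Theorem 2.1]. One may instead use the deterministic $m^{1+o(1)}\log^2M$ algorithm of [BCK+23]. All our bounds then become deterministic, at the cost of a factor $n^{o(1)}$.
- Given constant-time access to a $b\times b$ Monge matrix, one can build in time $O(b\log^2b)$ a structure that returns the maximum of any contiguous submatrix in time $O(\log^2b)$ [KMNS17]. Negating entries and reversing columns gives the same for minima and for inverse Monge matrices.

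## 2 Ford-Fulkerson on Tabulated Pieces

A **piece** is a disk network with integer capacities and an energy $\mathcal E(S)=\kappa+w(S)+c(S)$. The constant $\kappa$ and the vertex weights $w$ are integers of either sign, and they account for the arcs at $s$ and $t$. The **boundary function** $F(X)=\min\{\mathcal E(S):S\cap T=X\}$ is submodular. The **table** of the piece lists the values of $F$ on intervals.

A table has about $|T|^2$ entries. The next proposition reads only $\tilde O(|T|)$ of them.

**Proposition 4.** *Suppose we have access to the tables of pieces with boundary functions $F_i$, bounded by $M$ in absolute value, and terminal sets $T_i\subseteq\Omega$. Put $F(S)=\sum_iF_i(S\cap T_i)$ and $\beta=|\Omega|+\sum_i|T_i|$. In expected time $\beta\log^{O(1)}(\beta M)$ we can do either of the following.*

*(a) Find a minimizer of $F$ and its value.*

*(b) Given distinct $t_1,\dots,t_k\in\Omega$, find all the values*
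$$\mu_j=\min\big\{F(S):S\cap\{t_1,\dots,t_k\}=\{t_1,\dots,t_j\}\big\},\qquad 0\le j\le k.$$

A vector $x\in\mathcal B(F)$ plays the role of a flow in a piece. We first show that its residual network can be taken to have no internal sources or sinks.

**Lemma 5.** *Let $F$ be the boundary function of a piece and let $x\in\mathcal B(F)$. Then $X\mapsto F(X)-F(\emptyset)-x(X)$ is the cut function of a disk network on the same terminals.*

*Proof.* Let $S_0$ attain $F(\emptyset)$ and let $S_1$ attain $F(T)$. By submodularity, every $S$ satisfies $\mathcal E(S\cup S_0)\le\mathcal E(S)$ and $\mathcal E(S\cap S_1)\le\mathcal E(S)$. So we may assume $S_0\subseteq S_1$, and $F(X)$ is always attained by a set $S_0\cup Y$ with $Y\subseteq W:=S_1\setminus S_0$.

Write
$$g(Y)=\mathcal E(S_0\cup Y)-\mathcal E(S_0)=c_W(Y)+w'(Y),$$
where $c_W$ is the cut capacity in the subnetwork induced by $W$ and $w'$ is a vertex weighting. Extend $x$ by zero outside $T$. Then $x(Y)\le g(Y)$ for all $Y\subseteq W$, with equality for $Y=W$.

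By Gale's theorem, the subnetwork has a feasible flow with net outflow $x-w'$. In its residual network, $Y$ has cut capacity $g(Y)-x(Y)$. Minimizing over $Y$ with $Y\cap T=X$ proves the lemma. ∎

We never construct this residual network. We construct a small substitute from the table instead.

**Proposition 6.** *Let $f$ be the cut function of a disk network with $b$ terminals. Suppose its values on intervals are integers at most $M$, accessible in constant time. In time $b\log^{O(1)}(bM)$ we can build a network $H$ on the same terminals, with integer capacities and $O(b\alpha)$ arcs, such that*
$$f\le f_H\le\alpha f,\qquad \alpha=O(\log^2b\log M).$$

We now describe the algorithm for Proposition 4, taking $k=0$ in case (a). Assume $\beta,M\ge2$. Multiply all energies by $\Lambda=(\beta M)^C$ for a large constant $C$. For the rest of this section, $F_i$, $F$ and $\mu_j$ denote the scaled quantities.

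The algorithm maintains integer vectors $x_i\in\mathcal B(F_i)$. Let $f_i$ be the residual function of Lemma 5, and let $x=\sum_ix_i\in\mathbb Z^\Omega$. The algorithm increases $\Phi=\sum_{j=0}^k\Phi_j$, where
$$\Phi_j(x)=F(\emptyset)+x(\{t_1,\dots,t_j\})+\sum_{v\notin\{t_1,\dots,t_k\}}\min\{x_v,0\}.$$
On intervals, $f_i$ is at most $4\Lambda M$, and it can be evaluated in constant time using prefix sums of $x_i$. Let the integer $\alpha$ bound the loss in Proposition 6 for all pieces.

> **Algorithm 1: Ford-Fulkerson on tables**
>
> 1. Let $x_i$ be the greedy vector of $F_i$ for the cyclic order of $T_i$.
> 2. Repeat $O(\alpha\log(\beta\Lambda M))$ times:
>    - Build the network $H_i$ of Proposition 6 for each $f_i$.
>    - Form $H_i'$ by dividing the capacities of $H_i$ by $\alpha$ and rounding down.
>    - Find integer vectors $z_i$, routable in $H_i'$, that maximize $\Phi(x+\sum_iz_i)$.
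>    - Set $x_i\leftarrow x_i+z_i$.

### 2.1 Algorithm analysis

**Validity of the algorithm.** Step 1 reads only intervals. A vector $z_i$ routable in $H_i'$ satisfies $z_i(T_i)=0$ and $z_i(X)\le f_{H_i}(X)/\alpha\le f_i(X)$. Hence $x_i+z_i\in\mathcal B(F_i)$.

The function $\Phi$ is separable and concave, with slopes in $[0,k+1]$ and at most one breakpoint per coordinate. So the $z_i$ are found by one minimum-cost flow computation. We glue the $H_i'$ at common terminals and join a root to each $v\in\Omega$ by arcs that represent its term of $\Phi$. By integrality, the result is also optimal among real vectors.

**Lemma 7.** *For all $x_i\in\mathcal B(F_i)$ we have $\Phi_j(x)\le\mu_j$. The maximum of $\Phi$ over such vectors is $\sum_j\mu_j$.*

*Proof.* If $S$ is admissible for $\mu_j$, then $F(S)\ge F(\emptyset)+x(S)\ge\Phi_j(x)$.

Let $\mathcal Y$ be the set of $y\in[0,k+1]^\Omega$ with $y_{t_l}=k+1-l$ for all $l$. Then $\Phi(x)=(k+1)F(\emptyset)+\min_{y\in\mathcal Y}\langle x,y\rangle$. The minimax theorem and the formula for the Lovász extension give
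$$\max\Phi=\min_{y\in\mathcal Y}\int_0^{k+1}F(\{y>\theta\})\,d\theta .$$
For $k-j<\theta<k-j+1$, the set $\{y>\theta\}$ is admissible for $\mu_j$. So the integral is at least $\sum_j\mu_j$. ∎

**Running-time analysis.** It remains to show that each round closes a $1/\alpha$ fraction of the gap, up to rounding.

*Proof of Proposition 4.* Let $\gamma=\sum_j\mu_j-\Phi(x)$. Initially $\gamma=O(\beta^2\Lambda M)$. Let the vectors $x_i^*$ maximize $\Phi$, and let $m=O(\beta\alpha)$ bound the total number of arcs in the $H_i$.

Since $x_i^*-x_i\in\mathcal B(f_i)\subseteq\mathcal B(f_{H_i})$, the vector $(x_i^*-x_i)/\alpha$ is routable in $H_i$ with capacities divided by $\alpha$. By concavity, adding these vectors increases $\Phi$ by at least $\gamma/\alpha$.

Decompose the corresponding flows into paths. For each arc in turn, remove less than one unit from the paths through it, so that its rounded capacity is respected. Each unit removed costs at most $k+1$ in $\Phi$. Thus one round reduces the gap to at most
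$$(1-1/\alpha)\gamma+m(k+1).$$
At termination $\gamma\le2\alpha m(k+1)$, which is less than $\Lambda/\alpha$ when $C$ is large enough.

For (b), $\mu_j$ is a multiple of $\Lambda$ and $0\le\mu_j-\Phi_j(x)\le\gamma<\Lambda$. So rounding $\Phi_j(x)$ up to a multiple of $\Lambda$ gives $\mu_j$.

For (a), the same rounding gives the value. To find a minimizer, write
$$\rho(S):=F(S)-\Phi(x)=\sum_if_i(S\cap T_i)+\sum_{v\in S}\max\{x_v,0\}+\sum_{v\notin S}\max\{-x_v,0\}.$$
The minimum of $\rho$ is $\gamma$. Replacing each $f_i$ by $f_{H_i}$ gives a function between $\rho$ and $\alpha\rho$, which one explicit minimum cut computation minimizes. The resulting $S$ has $F(S)-\min F\le\rho(S)\le\alpha\gamma<\Lambda$, so it minimizes $F$.

There are $\log^{O(1)}(\beta M)$ rounds, and each takes expected time $\beta\log^{O(1)}(\beta M)$. ∎

## 3 Compressing Residual Networks

This section proves Proposition 6. Planarity enters only through the following lemma.

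**Lemma 8.** *Let $f$ be the cut function of a disk network.*

*(i) If $g$ is the cut function of any network on $T$ and $g\le\alpha f$ on intervals, then $g\le\alpha f$ on all sets.*

*(ii) For disjoint nonempty intervals $A$ and $B$, the minimum defining $\lambda(A,B)$ is attained by an interval.*

*Proof.* Add arcs of capacity zero between consecutive terminals, and add further such arcs to make the graph connected, all without crossings. If a vertex set and its complement are both connected, the set meets $T$ in an interval, by the Jordan curve theorem.

Let $S$ attain $f(X)$. Consider all pairs $(C,J)$, where $C$ is a component of $S$ and $J$ is a component of the complement of $C$. The complement $\bar J$ is connected, so $I_{C,J}=\bar J\cap T$ is an interval. The arcs leaving $\bar J$ are exactly the arcs from $C$ to $J$, and these arc sets partition the arcs leaving $S$. Hence $\sum f(I_{C,J})\le f(X)$.

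The indicator vectors of the $I_{C,J}$ sum to $\mathbf 1_X$ plus a constant vector. The extension $\widehat g$ is subadditive and unchanged by adding constants. Therefore $g(X)\le\sum g(I_{C,J})\le\alpha f(X)$, which proves (i).

For (ii), let $X$ attain $\lambda(A,B)$. Take the component $C$ containing $A$ and the component $J$ containing $B$. Then $I_{C,J}$ also attains the minimum. ∎

**Evaluating $\lambda$.** Index the terminals periodically by the integers. For $-b\le x,y\le2b$, set $\Psi(x,y)=f((x,y])$ if $0\le y-x\le b$. Otherwise let $\Psi(x,y)$ be $-M$ times the distance from $y-x$ to $[0,b]$. Then
$$\Psi(x,y)+\Psi(x+1,y+1)\ge\Psi(x+1,y)+\Psi(x,y+1).$$
For $0<y-x<b$ this is submodularity. In the other cases it follows from $f\le M$ on intervals or holds with equality.

So $\Psi$ is inverse Monge. By Lemma 8(ii), $\lambda(A,B)$ is the minimum of a contiguous submatrix of $\Psi$. After $O(b\log^2b)$ preprocessing, we can evaluate it in time $O(\log^2b)$.

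### 3.1 Covering pairs of terminals by rectangles

Fix adjacent disjoint intervals $L=\{u_1,\dots,u_p\}$ and $R=\{v_1,\dots,v_q\}$, both numbered away from a common border. We view $(u_i,v_j)$ as the entry in row $i$ and column $j$. A **rectangle** is a product $Q=A\times B$ of a range of rows and a range of columns, and $\lambda(Q)$ means $\lambda(A,B)$. Define
$$D(i,j)=\lambda([1,i]\times[j,q]),\qquad D'(i,j)=\lambda([i,p]\times[1,j]).$$
Increasing $i$ or decreasing $j$ can only increase $D$ and only decrease $D'$.

**Lemma 9.** *Let $i\le i'$ and $j\le j'$, and put $A=[i,i']$ and $B=[j,j']$. Then*
$$D(i',j')-D(i,j')\le D(i',j)-D(i,j),\tag{1}$$
$$D'(i,j)-D'(i',j)\le D'(i,j')-D'(i',j'),\tag{2}$$
$$\lambda(A\times B)=\min\{\lambda(A\times R),\ \lambda(L\times B),\ D(i',j),\ D'(i,j')\}.\tag{3}$$

*Proof.* Let $X$ attain $D(i,j')$ and let $X'$ attain $D(i',j)$. Then $X\cap X'$ is admissible for $D(i,j)$, and $X\cup X'$ is admissible for $D(i',j')$. Submodularity gives (1), and (2) is symmetric.

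In (3), monotonicity gives "$\le$". Conversely, let the interval $I$ attain $\lambda(A\times B)$. On one side of the circle, $I$ contains $u_1,\dots,u_i$ or avoids $v_1,\dots,v_j$. On the other side, it contains $u_{i'},\dots,u_p$ or avoids $v_{j'},\dots,v_q$. In each of the four combinations, $I$ is admissible for one of the four terms. ∎

Reversing both numberings exchanges $D$ with $D'$ and preserves Lemma 9. We call this operation **mirroring**.

For a power of two $\Delta$, let
$$Z_\Delta=\{(i,j):\Delta\le D(i,j)<2\Delta,\ D'(i,j)\ge\Delta\}.$$
Every pair with $\min\{D,D'\}>0$ lies in $Z_\Delta$ or in its mirrored version, for some $\Delta\le M$.

**Lemma 10.** *In time $(p+q)\log^{O(1)}b$ we can find a family $\mathcal Q$ of rectangles covering $Z_\Delta$ with the following properties.*

*(a) Each $Q\in\mathcal Q$ has $\lambda(Q)\le3\Delta$, and $D,D'\ge\Delta/2$ at all of its pairs.*

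*(b) Each row and each column meets $O(\log b)$ members of $\mathcal Q$.*

*(c) Every rectangle $Q$ meets $O(\log b+\lambda(Q)/\Delta)$ members of $\mathcal Q$.*

*Proof.* Let
$$Y=\{D<2\Delta,\ D'\ge\Delta\},\qquad Y^+=\{D\le3\Delta,\ D'\ge\Delta/2\}.$$
Then $Z_\Delta\subseteq Y\subseteq Y^+$. Both $Y$ and $Y^+$ are closed under decreasing $i$ and increasing $j$. We may assume that $Y$ is nonempty.

*Anchors.* Start with $i_1=1$. Given $i_c$, let $j_c$ be the first column with $(i_c,j_c)\in Y$. Let $i_{c+1}$ be the first later row with $(i_{c+1},j_c)\notin Y^+$, or $p+1$ if there is none. Stop when row $i_{c+1}$ contains no pair of $Y$.

This produces **anchors** $(i_c,j_c)$ for $1\le c\le r$, strictly increasing in both coordinates. Set $j_c=q+1$ for $c>r$.

We claim that any rectangle $Q$ contains at most $3\lambda(Q)/\Delta+5$ anchors. The anchors in $Q$ are consecutive, say with indices $a,\dots,e$. Each step $c$ with $a\le c<e$ is of at least one of two types:

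- type 1, if $D(i_{c+1},j_c)>3\Delta$;
- type 2, if $D'(i_{c+1},j_c)<\Delta/2$.

By (1) and then subadditivity,
$$\sum_{a\le c<e}\big(D(i_{c+1},j_c)-D(i_c,j_c)\big)\le D(i_e,j_a)-D(i_a,j_a)\le\lambda(Q)+D(i_e,j_e).$$
All summands are nonnegative, and those of type 1 exceed $\Delta$. Since $D(i_e,j_e)<2\Delta$, there are at most $\lambda(Q)/\Delta+2$ steps of type 1.

Let $g$ be the first step of type 2, if there is one. By (2) and subadditivity,
$$\sum_{g<c<e}\big(D'(i_c,j_c)-D'(i_{c+1},j_c)\big)\le D'(i_{g+1},j_e)-D'(i_e,j_e)\le\lambda(Q)+D'(i_{g+1},j_g).$$
Again all summands are nonnegative, and those of type 2 exceed $\Delta/2$. Since $D'(i_{g+1},j_g)<\Delta/2$, there are at most $2\lambda(Q)/\Delta+2$ steps of type 2. The claim follows.

*Blocks.* For $1\le c\le r$, let $w$ be the largest power of two dividing $c$, and define
$$P_c=[i_{c-w+1},i_{c+1})\times[j_c,j_{c+w}).$$
This block contains anchor $c$. It lies in $Y^+$ because its corner $(i_{c+1}-1,j_c)$ does, and $\lambda(P_c)\le D(i_{c+1}-1,j_c)\le3\Delta$.

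The blocks cover $Y$. Indeed, if $(i,j)\in Y$, then $i_a\le i<i_{a+1}$ and $j_e\le j<j_{e+1}$ for some $a\le e\le r$. Choose $c\in[a,e]$ divisible by the largest power of two, $w$. Then $c-w<a$ and $c+w>e$, so $(i,j)\in P_c$.

For fixed $w$, the blocks have disjoint increasing row ranges and disjoint increasing column ranges. Among those that meet a rectangle $Q$, all but the first and last are therefore contained in $Q$, and so have their anchors in $Q$. There are $O(\log b)$ values of $w$. Hence the blocks satisfy (b) and (c).

*Splitting the blocks.* Group the rows of $P_c$ by the value of $\lfloor2D(i,j_c)/\Delta\rfloor$. This gives at most seven ranges. For a range with last row $i^*$, keep the columns $j$ of $P_c$ with $D(i^*,j)\ge\Delta$, and add the resulting rectangle to $\mathcal Q$ if it is nonempty.

These rectangles cover $Z_\Delta\cap P_c$. By (1), each of their pairs satisfies
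$$D(i,j)\ge D(i^*,j)-\big(D(i^*,j_c)-D(i,j_c)\big)>\Delta/2 .$$
The remaining parts of (a), (b) and (c) are inherited from the blocks. The construction evaluates $\lambda$ at most $O((p+q)\log b)$ times. ∎

### 3.2 Building the network

Fix a balanced binary tree whose leaves are the terminals in order, and call its nodes **dyadic intervals**. Let $L$ and $R$ be siblings, in either order. We build a **gadget** for $(L,R,\Delta)$.

Call a dyadic interval $A\subseteq L$ **light** if $\lambda(A\times R)\le\Delta/8$. The maximal light intervals and the non-light singletons partition $L$ into **clusters**. The gadget consists of the following.

- Each cluster has a vertex called its *port*.
- Each light $A$ has a vertex with one outgoing arc, of capacity $\lambda(A\times R)$. The arc leads to the port if $A$ is a cluster, and to the vertex of its parent otherwise.
- Each terminal $u_i$ has an arc to the vertex of $\{u_i\}$ if that set is light, and to its port otherwise.
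- The same structure is built on $R$, using $\lambda(L\times B)$ and with all arcs reversed.
- Each $Q\in\mathcal Q$ has a *hub* arc of capacity $3\Delta$. Its tail has an arc from the port of each cluster meeting the rows of $Q$. Its head has an arc to the port of each cluster meeting the columns of $Q$.

Arcs with no stated capacity have capacity $M$. By Lemma 10(b), the gadget has $O((p+q)\log b)$ arcs.

**Lemma 11.** *For every rectangle $Q=A\times B$, the maximum flow from $A$ to $B$ in the gadget is $O(\log b)\cdot\lambda(Q)$.*

*Proof.* Suppose first that $\lambda(Q)>\Delta/8$. Extend $A$ and $B$ to unions of clusters, obtaining a rectangle $Q^+$. This adds parts of at most four light clusters, so $\lambda(Q^+)\le\lambda(Q)+\Delta/2$. Every path from $A$ to $B$ uses a hub whose rectangle meets $Q^+$. By Lemma 10(c), these hubs have total capacity $O(\Delta\log b+\lambda(Q))=O(\log b)\lambda(Q)$.

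Now suppose $\lambda(Q)\le\Delta/8$, and apply (3). If $\lambda(Q)=\lambda(A\times R)$, split $A$ into $O(\log b)$ dyadic intervals. Each is light, and all flow from it passes through an arc of capacity at most $\lambda(Q)$. The case $\lambda(Q)=\lambda(L\times B)$ is symmetric.

Otherwise $D\le\Delta/8$ on all of $Q$, or $D'\le\Delta/8$ on all of $Q$. By subadditivity, moving a row or a column within its cluster changes $D$ and $D'$ by at most $\Delta/8$. So $D$ or $D'$ is at most $3\Delta/8$ on all of $Q^+$. By Lemma 10(a), no member of $\mathcal Q$ meets $Q^+$, and the flow is zero. ∎

*Proof of Proposition 6.* Let $H$ be the union of the gadgets and their mirrored versions, over all ordered sibling pairs and all powers of two $\Delta\le M$. Different gadgets share only terminals. The size and construction time are as claimed.

To show $f\le f_H$, take a maximum flow from $X$ to $T\setminus X$ in the disk network and decompose it into paths. For any disjoint $A$ and $B$, the paths from $A$ to $B$ carry at most $\lambda(A,B)$.

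The two ends of a path lie in a unique sibling pair $(L,R)$. They form a pair with $\min\{D,D'\}>0$, so some hub covers it. Reroute the path through that hub. The arc of a light $A\subseteq L$ then carries at most $\lambda(A\times R)$, and similarly on $R$. The hub of $Q$ carries at most $\lambda(Q)\le3\Delta$. Every other arc carries at most $\lambda(L\times R)\le M$. The rerouted flow is feasible, so $f_H(X)\ge f(X)$.

For the upper bound, Lemma 8(i) lets us consider only an interval $I$. The value $f_H(I)$ is at most the sum, over all gadgets, of the maximum flow from $I\cap L$ to $R\setminus I$. This flow is zero unless $I$ splits $L\cup R$, which happens for at most two tree nodes at each depth. So $O(\log b\log M)$ gadgets contribute.

In each of them, $(I\cap L)\times(R\setminus I)$ is a union of at most four products of ranges, each with $\lambda\le f(I)$. By subadditivity and Lemma 11, the gadget contributes $O(\log b)f(I)$. ∎

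## 4 Faster Flows on Locally-Changed Networks

Pad the image with isolated pixels so that its pixel set is $\{0,\dots,2^h\}^2$. For a pixel set $S$, let $\operatorname{cap}(S)$ be the capacity of the cut with source side $S\cup\{s\}$, and put
$$\mathcal E(S)=(n+1)\operatorname{cap}(S)+|S|.$$
The segmentation is the unique minimizer of $\mathcal E$, and the maximum flow value is $\lfloor\min\mathcal E/(n+1)\rfloor$. Each term of $\mathcal E$ involves one pixel or two adjacent pixels. Assign it to one unit **cell** of the grid containing those pixels.

We use two kinds of pieces. The energy of each is the sum of the terms assigned to its cells.

- A **square** of level $l$ is a dyadic square of side $2^l$. Its terminals are its perimeter pixels.
- The **window** $W(P)$ of a level-$l$ square $P$ is the concentric square of side $5\cdot2^l$, intersected with the image. Its **exterior** consists of all cells outside it, with the perimeter pixels of $W(P)$ as terminals. On the sphere, the exterior is a disk network.

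Suppose the cells are partitioned into such pieces. A pixel lying in two pieces is a terminal of both. Hence Proposition 4(a) returns $\min\mathcal E$ and the label of every terminal. We call this **solving** the partition. Its cost is near-linear in the partition's **size**, the total number of terminals. Splitting a level-$l$ square into its four children adds $O(2^l)$ to the size.

**Lemma 12.** *The table of a level-$l$ square can be computed from those of its children in expected time $\tilde O(4^l)$. The tables of all squares and exteriors can be computed in expected time $\tilde O(n)$.*

*Proof.* Tables of level $0$ are computed directly. For a larger square, apply Proposition 4(b) to its children, once for each rotation of its perimeter. These $O(2^l)$ calls give the values on all intervals, and each call costs $\tilde O(2^l)$.

Exteriors are computed from the top down. The exterior of level $h$ has no cells. If $P'$ is the parent of $P$, then $W(P)\subseteq W(P')$, and the exterior of $W(P)$ consists of the exterior of $W(P')$ and at most 100 squares of level $l$. So the same method takes time $\tilde O(4^l)$. There are $O(n/4^l)$ pieces of each level. ∎

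Two geometric facts control the size of our partitions.

**Lemma 13.** *For $\delta\ge1$, at most $O(\delta^2+\delta\tau(K)/2^l)$ squares of level $l$ lie within distance $\delta2^l$ of $K$.*

*Proof.* Some walk of length at most $2\tau(K)$ visits all of $K$. Cut it into $O(1+\tau(K)/(\delta2^l))$ parts of length at most $\delta2^l$. Each part is within distance $\delta2^l$ of $O(\delta^2)$ squares. ∎

**Lemma 14.** *Let $K$ be the set of changed pixels between two networks, and let $\Gamma$ be the symmetric difference of their segmentations. Every component of $\Gamma$ meets $K$. In particular, $\tau(K\cup\Gamma)\le\tau(K)+|\Gamma|$.*

*Proof.* Suppose a component $C$ avoids $K$. The terms involving $C$ are the same in both energies, and the neighbors of $C$ have the same labels in both segmentations. Flipping $C$ in the two segmentations therefore changes their energies by opposite amounts. Both amounts are positive by uniqueness, a contradiction. ∎

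*Proof of Theorem 1.* Preprocess $\widehat G$ by Lemma 12, and store its segmentation. Let $\tau=\tau(K)$, and let $l\geq 0$ be minimal with $2^l\ge\operatorname{diam}K$. Then $2^l\le2\tau$. Choose a level-$l$ square $P$ containing a pixel of $K$. Every cell that meets $K$ lies in $W(P)$.

**The value.** Start with the exterior of $W(P)$ and the at most 25 level-$l$ squares inside the window. Repeatedly split every square of positive level that meets $K$. Compute new tables for the unit cells that meet $K$. Every other piece has the same energy in $G$ as in $\widehat G$, so its stored table is correct.

By Lemma 13, this partition has size $O(2^l+(l+1)\tau)=\tilde O(\tau)$. Solving it gives the maximum flow value.

**Enclosing $\Gamma$.** Solving also reveals which terminals lie in $\Gamma$. Suppose one of them belongs to a cell outside $W(P)$. It is then at distance at least $2^{l+1}$ from $P$, so $2^{l+1}\le\tau+|\Gamma|$ by Lemma 14. In this case, replace $P$ by its parent and start again.

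After at most $h$ repetitions no such terminal exists, and $2^l=O(\tau+|\Gamma|)$ holds throughout. Now no cell outside $W(P)$ contains a pixel of $\Gamma$. Otherwise, a path in $\Gamma$ from that pixel to $K$ would contain such a terminal.

**Listing $\Gamma$.** Split every square of positive level that has a pixel of $\Gamma$ on its perimeter, solve again, and repeat. A square that is not split in one round is never split later, so there are at most $h+1$ rounds.

At the end, a square of positive level contains no pixel of $K$ and has no pixel of $\Gamma$ on its perimeter. By Lemma 14, it contains no pixel of $\Gamma$ at all. Thus every pixel of $\Gamma$ is a terminal and has been found.

Every split square meets $K\cup\Gamma$. By Lemmas 13 and 14, all partitions have size $\tilde O(\tau+|\Gamma|)$. ∎

For videos, we let a table stay out of date for a time proportional to the side of its square.

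> **Algorithm 2: Processing frame $i\ge1$**
>
> 1. Mark every square that meets $K_i$ as *stale*.
> 2. For each level $l$ such that $2^l$ divides $i$, in increasing order, recompute the tables of the stale level-$l$ squares and unmark them.
> 3. Starting from the whole image, repeatedly split every square of positive level that is stale or meets $K_i$. Solve the resulting partition.

*Proof of Theorem 2.* Initialize the tables for $G_0$ by Lemma 12. Whenever a level is refreshed, all lower levels have just been refreshed. So unmarked squares have correct tables, and all their descendants are unmarked. Level $0$ is refreshed in every frame. Hence Step 3 returns the correct value.

Consider a level-$l$ square that is recomputed or split in frame $i$. It meets $K_j$ for some $j$ with $i-2^l<j\le i$. Since the video is $\delta$-slow, the square is within distance $2\delta2^l$ of $C_{i'}$ for every frame $i'$ with $i\le i'<i+2^l$. By Lemma 13, for each such $i'$ the number of these squares is
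$$O(\delta^2+\delta\tau_{i'}/2^l).\tag{4}$$
Taking $i'=i$ and summing over levels shows that the partition in Step 3 has size $\tilde O(\delta^2\sqrt n+\delta\tau_i)$.

Each recomputed level-$l$ table costs $\tilde O(4^l)$. Averaging (4) over the $2^l$ frames $i'$ bounds the cost of refreshing level $l$ in frame $i$ by
$$\sum_{i\le i'<i+2^l}\tilde O(\delta^22^l+\delta\tau_{i'}).$$
For a fixed level, these ranges of frames are disjoint. The last range may extend past the end of the video, but any single refresh costs only $\tilde O(n)$. Summing over levels gives the stated total.

To maintain the segmentation, apply the listing procedure from the proof of Theorem 1 to the partition of Step 3, comparing with the labels of frame $i-1$. If $\Gamma_i$ is the set of flipped labels, the procedure adds $\tilde O(\sqrt n+\tau_i+|\Gamma_i|)$ to the size and uses $O(\log n)$ rounds. ∎

## 5 Lower Bounds

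*Proof of Theorem 3(a).* Encode a Boolean $N\times N$ matrix by $A$ and a Boolean vector by $u$, writing $-1$ for true and $0$ for false. Entries with index $0$ are zero. Entry $j$ of the Boolean product is true exactly when $\min_k(A_{jk}+u_k)=-2$.

Use the pixels $(x,y)$ with $0\le x\le N$ and $-N\le y\le N+1$, padded to a square image with $n=\Theta(N^2)$. From each of these pixels, add an arc of capacity $9N^2$ to its left neighbor and to its neighbor nearer to row $0$, when these exist. For $1\le x,y\le N$, assign weights
$$w(x,y)=-3+A_{y,x}-A_{y-1,x}-A_{y,x-1}+A_{y-1,x-1},$$
$$w(x,-y)=-3,\qquad w(x,0)=3N+u_x-u_{x-1}.$$
All other weights are zero. Realize positive weights by arcs to $t$ and negative weights by arcs from $s$. A source side that cuts no arc of capacity $9N^2$ then costs its weight plus a known constant.

To query $j\in[1,N]$, place two *markers*, namely arcs of capacity $9N^2$ from $(0,j+1)$ and $(0,j-N-1)$ to $t$. The empty source side costs at most $8N^2$, so a minimum cut contains no arc of capacity $9N^2$. Its source side thus lies in rows $j-N,\dots,j$.

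If the source side ends at column $k$ in row $0$, it lies in columns $0,\dots,k$. Weights outside row $0$ are nonpositive, so it is best to take the whole rectangle. Its weight is
$$(-3jk+A_{jk})-3(N-j)k+(3Nk+u_k)=A_{jk}+u_k .$$
The flow value therefore determines entry $j$ of the product.

Load each vector by moving a pointer along row $0$, one pixel per frame. Then query all $j$ by moving the markers, again one pixel per frame. Reverse the directions for the next vector. Each frame changes at most four capacities. The video is 1-slow, with $C_i$ consisting of the current and previous positions of the pointer and the markers.

The $N$ vectors need at most $2N^2\le n$ frames. Total time $O(n^{3/2-\epsilon})$ would solve OMv in time $O(N^{3-2\epsilon})$. ∎

*Proof of Theorem 3(b).* We first encode $m$ vectors in $\{0,1\}^\ell$, where $m$ is a perfect square. A *wire* is a path of pixels with capacity $m$ in both directions, and parallel wires are four pixels apart.

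Lay out $\ell$ consecutive vertical input wires, crossed by $\sqrt m$ bands of $\ell$ horizontal wires each. Across each band, lay $\sqrt m$ short vertical wires, so that each vector has its own short wire. Give each short wire one arc of capacity $1$ to $t$.

At a crossing with local coordinates $(0,0)$, route the horizontal wire through $(0,0),(1,1),(2,0)$ and the vertical wire through $(0,-1),(1,0),(0,1)$. The two wires are now disjoint, and a one-way arc between $(0,0)$ and $(1,0)$ can join them. Using such arcs of capacity $m$, connect input wire $k$ to wire $k$ of every band. Connect that wire to the short wire of each vector $a$ in the band with $a_k=1$. The image has $n=O(\ell^2m)$ pixels.

To query a vector $y$, give the arc from $s$ to the top of input wire $k$ capacity $my_k$. These changes have Steiner length $O(\ell)$. The maximum flow value is the number of stored vectors that are not orthogonal to $y$.

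Suppose preprocessing takes time $O(n^C)$ with $C\ge1$, and queries take time $O(n^{1-\epsilon}\operatorname{poly}(\tau))$. Given an OV instance with $m_0$ vectors per set, split one set into groups of size $m=\Theta(m_0^{1/(2C)})$. Query each group with every vector of the other set. The total time is
$$(m_0/m)\,(m^C+m_0m^{1-\epsilon})\operatorname{poly}(\ell),$$
which contradicts the OV conjecture. ∎

## 6 Conclusion

On the pixel grid, a predicted network lets us compute exact minimum cuts in time governed by the Steiner length of its errors, for arbitrary capacities. For slowly changing videos, the resulting $\sqrt n$ bound per frame is conditionally optimal.

Several questions remain. We do not know whether $\tau(K)$ can be replaced by a polynomial in $|K|$ in Theorem 1. We also do not know whether the $\sqrt n$ term in Theorem 2 is needed for a single small object, since our lower bound uses several distant ones. Finally, our results are asymptotic and carry large polylogarithmic factors. We have not implemented the algorithms, and a practical version would be valuable.
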